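\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\so}{\mathsf{o}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\wid}{\operatorname{width}}

\title{Policy Iteration with a Lookahead as Long as the Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multiple-step greedy algorithms $h$-PI and $\kappa$-PI reduce their error at every iteration by a factor $\xi$, which deep lookahead makes as small as desired. Yet their best known iteration bound, of order $SA\log H/\log(1/\xi)$ for $S$ states and $A$ actions, still involves the horizon $H=1/(1-\gamma)$. We determine how much of this dependence is real. A volume argument shows that $\log H$ need only multiply the number of states: for deep lookahead, $O(SA+S\log H/\log(1/\xi))$ iterations suffice. We then construct MDPs that match this sum, up to a constant in a range of parameters and up to logarithmic factors more generally. As a consequence, the critical depth of $h$-PI is $H\log H$ rather than $H$. With $h=\Omega(H\log H)$ it stops after $O(SA)$ iterations, whereas with any diverging $h=o(H\log H)$ it can need $A^{\Omega(S)}$.
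\end{abstract}

\section{Introduction}

Policy Iteration (PI) can be strengthened by letting its improvement stage plan several steps ahead. \citet{efroni2018} formalized this in two algorithms. In $h$-PI, the improvement stage solves a control problem with $h$ steps. In $\kappa$-PI, it solves a surrogate Markov Decision Process (MDP) with discount factor $\kappa\gamma$. The error of each contracts by a coefficient $\xi\le\gamma$. With $S$ states, $A$ actions and horizon $H=1/(1-\gamma)$, each stops within
\begin{equation}\label{eq:old}
S(A-1)\left\lceil\frac{\log H}{\log(1/\xi)}\right\rceil
\end{equation}
iterations. Remark~2 of that work points out that the numerator is $\log\frac1{1-\gamma}$, although analogy with PI would suggest $\log\frac1{1-\xi}$.

The distinction matters most when the lookahead is comparable to the horizon. Suppose that $h=H$, or that the surrogate MDP has horizon $H/2$. Then every iteration at least halves the error, and the logarithm is the only trace of $\gamma$ in \eqref{eq:old}. \emph{Does an algorithm that looks as far as the horizon still pay for the horizon?} If it did not, $\kappa$-PI would solve any MDP through $O(SA)$ MDPs of half its horizon. To our knowledge, this question has not been studied.

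We answer it with an upper and a lower bound. We first express both greedy steps as 1-step greedy steps with respect to a function of small Bellman residual. These functions lie in a growing sequence of polytopes, and tracking the volume of these polytopes gives a bound in which the number of actions does not multiply $\log H$ (Theorem~\ref{thm:upper}). For deep lookahead, and with $R\approx\log H/\log(1/\xi)$, the product $SAR$ in \eqref{eq:old} becomes the sum $SA+SR$.

We then show that both terms are needed (Theorem~\ref{thm:lower}). The construction rests on a small circuit of minima and positive linear combinations that behaves like a logarithm over a doubly exponential range. Placed inside an MDP, it offers a way of paying to avoid delay at every scale of cost. The multiple-step greedy policy, which overestimates the harm of delay, accepts these offers one scale after another.

Next, we combine the two bounds. They identify the worst case as $\Theta(SA+SR)$ in a range of parameters (Corollary~\ref{cor:tight}). They also show exactly how much lookahead yields a polynomial number of iterations independently of $\gamma$ (Corollary~\ref{cor:threshold}). We close by discussing earlier work and the gaps that remain.

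\section{Preliminaries}

We consider an MDP with $S$ states, $A\ge2$ actions per state, transition kernel $P$, reward $r$ and discount factor $\gamma\in(0,1)$. Policies are stationary and deterministic. Vector inequalities hold component-wise, $\|\cdot\|$ is the max norm, and logarithms are natural. As usual, $T^\pi v=r^\pi+\gamma P^\pi v$ and $Tv=\max_\pi T^\pi v$ have fixed points $v^\pi$ and $v^*$.

For an integer $h\ge1$, a policy $\pi$ is \emph{$h$-greedy} with respect to (w.r.t.) $v$ if $T^\pi T^{h-1}v=T^hv$. For $\kappa\in[0,1)$, it is \emph{$\kappa$-greedy} w.r.t.\ $v$ if it is optimal in the surrogate MDP with discount factor $\kappa\gamma$ and rewards $r^\pi+(1-\kappa)\gamma P^\pi v$. The optimal value of this surrogate is denoted by $T_\kappa v$. The operators $T^h$ and $T_\kappa$ are monotone $\xi$-contractions with fixed point $v^*$ (for $T_\kappa$, see \citealp[Lemma~4]{efroni2018}), where respectively
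\[
\xi=\gamma^h\qquad\text{and}\qquad \xi=\frac{(1-\kappa)\gamma}{1-\kappa\gamma}.
\]
We define the \emph{effective lookahead} by
\[
L=(1-\xi)H\in[1,H].
\]
It equals $\sum_{t<h}\gamma^t\le h$ in the first case, and the surrogate's horizon $1/(1-\kappa\gamma)$ in the second.

A \emph{run} of $h$-PI or $\kappa$-PI is a sequence $\pi_0,\pi_1,\dots$ in which $\pi_{k+1}$ is $h$-greedy or $\kappa$-greedy w.r.t.\ $v^{\pi_k}$. Fix $\gamma$, one of the two algorithms and its parameter. Let $I(S,A)$ be the largest number of suboptimal policies in a run, over all MDPs of this size. Up to an additive constant, this is the worst-case number of iterations. All our statements apply to both algorithms, and the lower bounds hold however ties are broken.

It is convenient to work with losses. Define the gaps and the loss of a policy by
\[
\Delta(s,a)=v^*(s)-r(s,a)-\gamma\sum_{s'}P(s'|s,a)v^*(s')\ge0,\qquad J^\pi=v^*-v^\pi .
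\]
Set $B^\pi u=\Delta^\pi+\gamma P^\pi u=v^*-T^\pi(v^*-u)$ and $Bu=\min_\pi B^\pi u$. Then $B^\pi J^\pi=J^\pi$ and $B0=0$.

\section{The Lookahead Function}

In this section we isolate what the two greedy steps have in common.

\begin{lemma}[Lookahead function]\label{lem:w}
Let $\pi'$ be $h$-greedy or $\kappa$-greedy w.r.t.\ $v^\pi$, and let $J=J^\pi$. Define, respectively,
\[
w=B^{h-1}J\qquad\text{or}\qquad w=\kappa(v^*-T_\kappa v^\pi)+(1-\kappa)J .
\]
Then $B^{\pi'}w=Bw$, and
\[
0\le J^{\pi'}\le Bw\le w\le J,\qquad \|J^{\pi'}\|\le\xi\|J\|,\qquad \|w-Bw\|\le \frac{S\|J\|}{L}.
\]
\end{lemma}

\begin{proof}
For $h$-PI, $B^{\pi'}w=Bw$ by definition. Since $BJ\le B^\pi J=J$, the vectors $u_t=B^tJ$ are nonnegative and nonincreasing in $t$. Since $B$ is a contraction, $\|u_t-u_{t+1}\|$ is nonincreasing as well. Hence
\[
L\|w-Bw\|\le h\|u_{h-1}-u_h\|\le\sum_{t<h}\sum_s\big(u_t(s)-u_{t+1}(s)\big)\le S\|J\|.
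\]

For $\kappa$-PI, let $u=v^*-T_\kappa v^\pi$. The value of $\pi$ in the surrogate is $v^\pi$, so $v^\pi\le T_\kappa v^\pi\le v^*$ and $0\le u\le w\le J$. The surrogate's optimality equation reads $u=Bw=B^{\pi'}w$. Thus $w-Bw=(1-\kappa)(J-u)$, and $1-\kappa\le 1/L$.

In both cases, iterating $B^{\pi'}w\le w$ gives $J^{\pi'}\le Bw$. Finally, $Bw$ equals $v^*-T^hv^\pi$ or $v^*-T_\kappa v^\pi$, so its norm is at most $\xi\|J\|$.
\end{proof}

\section{An Additive Bound for $h$-PI and $\kappa$-PI}

The bound \eqref{eq:old} waits for the error to shrink by a factor $H$ before it discards an action. In this section we show that this cannot be necessary for all actions. Whenever an action survives for long, a certain polytope in $\mathbb R^S$ must gain volume, and the total gain is limited.

For a convex body $U$ and a linear functional $\phi$, write $\wid_\phi U=\max_U\phi-\min_U\phi$. We need the following standard fact.

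\begin{lemma}\label{lem:vol}
If $U\subseteq U'$ are convex bodies in $\mathbb R^S$ and $\phi\ne0$, then
\[
\frac{\vol U'}{\vol U}\ge\frac1S\cdot\frac{\wid_\phi U'}{\wid_\phi U}.
\]
\end{lemma}

\begin{proof}
Scale $\phi$ to have Euclidean norm one. Let $\sigma$ be the largest $(S-1)$-dimensional volume of a section of $U$ by a level set of $\phi$. Then $\vol U\le\sigma\wid_\phi U$. The body $U'$ contains the two cones that join this section to a maximizer and a minimizer of $\phi$ on $U'$. Hence $\vol U'\ge\sigma\wid_\phi U'/S$.
\end{proof}

\begin{theorem}\label{thm:upper}
For $h$-PI and $\kappa$-PI,
\[
I(S,A)\le S(A-1)\left(2+\frac{\log\frac{2S^3}{1-\xi}}{\log(1/\xi)}\right)+S\,\frac{\log L}{\log(1/\xi)} .
\]
\end{theorem}

\begin{proof}
Let $X_k=\|J^{\pi_k}\|$. We only consider the indices with $X_k>0$. Define
\[
\phi_{s,a}(u)=u(s)-\gamma\sum_{s'}P(s'|s,a)u(s'),\qquad
U_k=\Big\{u\in[0,1]^S:\ \phi_{s,a}(u)\le\frac{\Delta(s,a)}{X_k}+\frac SL\ \ \forall s,a\Big\}.
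\]
Since $X_k$ decreases, $[0,1/L]^S\subseteq U_0\subseteq U_1\subseteq\dots\subseteq[0,1]^S$. Therefore $\Phi_k=\log\vol U_k$ is nondecreasing, and its total increase is at most $S\log L$.

Fix an index $j$ and a state $s_0$ with $J^{\pi_j}(s_0)=X_j$. Let $f(s)=\sum_t\gamma^t\Pr(s_t=s)$ be the occupancy of $\pi_j$ started at $s_0$. For every $u$,
\begin{equation}\label{eq:occ}
\sum_sf(s)=H,\qquad \sum_sf(s)\Delta(s,\pi_j(s))=X_j,\qquad \sum_sf(s)\phi_{s,\pi_j(s)}(u)=u(s_0).
\end{equation}
Choose $s$ and $a=\pi_j(s)$ with $f(s)\Delta(s,a)\ge X_j/S$, and abbreviate $\Delta=\Delta(s,a)>0$ and $\phi=\phi_{s,a}$. Let $k\ge j$ be the last index with $\pi_k(s)=a$. It exists because a policy that uses this pair has loss at least $\Delta$.

We first show that $U_j$ is thin in the direction $\phi$. Take $u\in U_j$, and sum the slacks of the constraints indexed by $(s',\pi_j(s'))$ with weights $f(s')$. By \eqref{eq:occ}, the sum is
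\[
1+\frac{SH}{L}-u(s_0)\le\frac{2S}{1-\xi}.
\]
All slacks are nonnegative, so that of $(s,a)$ lies between $0$ and $2S/((1-\xi)f(s))$. It follows that
\begin{equation}\label{eq:thin}
\wid_\phi U_j\le\frac{2S^2}{1-\xi}\cdot\frac{\Delta}{X_j}.
\end{equation}

Suppose that $k>j$. We now show that $U_{k-1}$ is wide in the same direction. Let $w$ be the lookahead function that produces $\pi_k$ from $\pi_{k-1}$. Lemma~\ref{lem:w} gives $0\le w\le X_{k-1}$ and $w\le Bw+SX_{k-1}/L$, which say that $w/X_{k-1}\in U_{k-1}$. It also gives $w(s)\ge(B^{\pi_k}w)(s)$, that is, $\phi(w)\ge\Delta$. As $0\in U_{k-1}$,
\begin{equation}\label{eq:wide}
\wid_\phi U_{k-1}\ge\frac{\Delta}{X_{k-1}}.
\end{equation}
Lemma~\ref{lem:vol}, with \eqref{eq:thin} and \eqref{eq:wide}, yields
\[
\frac{\vol U_k}{\vol U_j}\ge\frac{\vol U_{k-1}}{\vol U_j}\ge\frac{1-\xi}{2S^3}\cdot\frac{X_j}{X_{k-1}}\ge\frac{1-\xi}{2S^3}\,\xi^{-(k-1-j)} .
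\]
Hence
\begin{equation}\label{eq:block}
k-j+1\le2+\frac{\log\frac{2S^3}{1-\xi}+\Phi_k-\Phi_j}{\log(1/\xi)},
\end{equation}
which also holds when $k=j$.

Apply this with $j=0$, then with $k+1$ in place of $j$, and so on. This partitions the suboptimal policies into consecutive blocks. After each block, a new pair with positive gap is never used again, so there are at most $S(A-1)$ blocks. Summing \eqref{eq:block} over them proves the theorem.
\end{proof}

\begin{remark}
We have $\log H=\log\frac1{1-\xi}+\log L$. The bound \eqref{eq:old} charges both terms to every action, whereas Theorem~\ref{thm:upper} charges the second only once per state, at the price of a term $\log(2S^3)$. For standard PI we have $L=1$, so the gain is specific to multiple-step improvement.
\end{remark}

\section{Slow Runs of $h$-PI and $\kappa$-PI}

In this section we show that the term $\log L$ cannot be removed. We first reduce the task to constructing a concave function of one variable, and then construct it.

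\subsection{Curved Circuits and Their MDPs}\label{sec:mdp}

A \emph{circuit} is a sequence of functions $g_1,\dots,g_D$ of $y>0$, called \emph{gates}, with output $G=g_D$. The gate $g_i$ is the minimum of at most $A$ \emph{forms}
\begin{equation}\label{eq:form}
c+p\,y+\sum_{j<i}p_j\,g_j(y),\qquad c,p,p_j\ge0,
\end{equation}
at least one of which has $c=0$. A \emph{selection} picks one form per gate. It turns every gate into an affine function $\alpha+\beta y$, with $\alpha,\beta\ge0$, that bounds the gate from above. For each $y$, picking minimizing forms gives a selection that is \emph{tight at $y$} for all gates.

The \emph{weight} $W_i$ of a gate is its largest slope over all selections, and we require $W_i>0$. Equivalently, $W_i$ is the maximum of $p+\sum_jp_jW_j$ over the forms of the gate. The weight of the circuit is $W=W_D$.

For $\delta\in(0,1]$ and $Y\ge2$, we call the circuit \emph{$(\delta,Y)$-curved} if
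\begin{equation}\label{eq:curved}
G(y)\le y\quad\text{for all }y>0,\qquad\text{and}\qquad \frac{G(y/2)}{y/2}\ge\frac{G(y)}{y}+\delta\quad\text{for all }y\in[2/Y,1].
\end{equation}
A model to keep in mind is $G(y)=y\log(1/y)/\log Y$ on $[1/Y,1]$.

The MDP of a circuit has one state per gate, an origin $\so$, a delay state $\sd$ and an absorbing state $\bot$. We describe it by its costs, which are the negated rewards.
\begin{itemize}
\item Gate $i$ has one action per form \eqref{eq:form}. The action costs $c/W_i$. It leads to $\sd$ with probability $p/W_i$, to gate $j$ with probability $p_jW_j/W_i$, and to $\so$ otherwise.
\item The origin leads to $\bot$ with probability $1/(1+W)$, and to gate $D$ otherwise.
\item The delay state leads to $\so$ with probability $1/L$, and to itself otherwise.
\end{itemize}
The states $\so,\sd,\bot$ have no cost. We reach the size $(S,A)$ by duplicating actions and adding isolated absorbing states of cost zero. Policies correspond to selections. Some policy never pays, so $v^*=0$ and the costs are the gaps $\Delta$.

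Visiting $\sd$ is in fact harmless. However, a lookahead that ends at $\sd$ is charged the loss of the previous policy, so the greedy policy pays to make such visits less likely. Curvature ensures that the amount it pays is a noticeable fraction of the previous loss. The next result makes this precise (see Appendix~\ref{app:reduction} for the proof).

\begin{proposition}\label{prop:reduction}
Suppose that there is a $(\delta,Y)$-curved circuit of weight $W$ with at most $S-3$ gates. Let $\tau=S(W+2)$ and $\rho=\delta\xi^3/1000$. If $L\ge2S\tau^2/\rho^2$, then
\[
I(S,A)\ge\frac{\log Y}{3\log(1/\rho)} .
\]
\end{proposition}

\subsection{A Small Circuit with Logarithmic Growth}

One can obtain curvature by spending one form on each scale of $y$. The first part of the following lemma does exponentially better (see Appendix~\ref{app:circuit} for the proof).

\begin{lemma}\label{lem:circuit}
Let $M,n\ge1$ be integers and let $K\ge2$.
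\begin{enumerate}
\item[(a)] Let $N=(2A-2)^n$. There is a circuit with $(6n+3)M+1$ gates and weight at most $K$ that is $(\delta,K^M)$-curved for $\delta=1/(3MN^2K^{1/N})$.
\item[(b)] Let $m=M(A-1)$. There is a circuit with $M+1$ gates and weight $1$ that is $(\delta,K^m)$-curved for $\delta=1/(2mK)$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:lower}
There is a universal constant $c_0>0$ such that the following hold for $h$-PI and $\kappa$-PI.
\begin{enumerate}
\item[(a)] Let $n$ be an integer with $1\le n\le S/13$, and let $N=(2A-2)^n$. If $L\ge(SN/\xi)^{36}$, then
\[
I(S,A)\ge c_0\,\frac Sn\,\min\left\{N,\ \frac{\log L}{\log(SN/\xi)}\right\}.
\]
\item[(b)] If $S\ge5$ and $L\ge(SA/\xi)^{36}$, then $I(S,A)\ge c_0SA$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $Q=SN/\xi\ge26$. Use Lemma~\ref{lem:circuit}(a) with
\[
M=\left\lfloor\frac{S-4}{6n+3}\right\rfloor\ge\frac{S}{26n},\qquad K=\min\{Q^N,L^{1/4}\}.
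\]
The circuit has at most $S-3$ gates. In Proposition~\ref{prop:reduction} we have $\tau\le3SK$ and $1/\rho=3000MN^2K^{1/N}/\xi^3\le Q^7$. Thus
\[
2S\tau^2/\rho^2\le18S^3K^2Q^{14}\le Q^{18}\sqrt L\le L.
\]
The proposition gives $I(S,A)\ge M\log K/(21\log Q)$, which implies the claim.

(b) Let $Q=SA/\xi\ge10$. Use Lemma~\ref{lem:circuit}(b) with $M=S-4$ and $K=Q$. Now $\tau=3S$ and $1/\rho=2000mQ/\xi^3\le Q^8$, so $2S\tau^2/\rho^2\le Q^{21}\le L$. Hence $I(S,A)\ge m/24\ge SA/240$.
\end{proof}

\section{The Worst-Case Number of Iterations}

We now compare the two theorems, starting with a fixed horizon.

\begin{corollary}\label{cor:tight}
Suppose that $\xi\le1/2$ and $R=\log L/\log(1/\xi)\ge2$. Let
\[
n=\left\lceil\frac{\log R}{\log A}\right\rceil,\qquad \theta=1+\frac{\log(SAR)}{\log(1/\xi)} .
\]
If $S\ge13n$ and $L\ge(2SAR/\xi)^{36}$, then
\[
\frac{c_0}4\left(SA+\frac{SR}{n\theta}\right)\le I(S,A)\le5\theta SA+SR .
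\]
If in addition $\xi\le(SAR)^{-\varepsilon}$ and $A\ge R^\varepsilon$ for a fixed $\varepsilon>0$, then $I(S,A)=\Theta(SA+SR)$.
\end{corollary}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper} and $\log(4S^3)\le3\theta\log(1/\xi)$. For the lower bound, let $n'\le n$ be the least integer with $N=(2A-2)^{n'}\ge R$. Then $N\le2AR$, so $\log(SN/\xi)\le2\theta\log(1/\xi)$. Theorem~\ref{thm:lower}(a) gives $I(S,A)\ge c_0SR/(2n\theta)$, and we average this with Theorem~\ref{thm:lower}(b). Under the additional assumptions, $n$ and $\theta$ are at most $1+1/\varepsilon$.
\end{proof}

\begin{remark}
Here $H/2\le L\le H$, so \eqref{eq:old} is of order $SAR$. When $A$ is of order $R$ and $\theta$ is bounded, for example, \eqref{eq:old} gives $SA^2$ while the true order is $SA$. For $h$-PI, the choice $h\ge H\log(SA\log H)$ already ensures $\theta\le2$.
\end{remark}

Lastly, we let the horizon grow and ask how the lookahead must grow with it.

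\begin{corollary}[Critical lookahead]\label{cor:threshold}
Let $h$ or $\kappa$ be a function of $\gamma$ such that $L\to\infty$ as $\gamma\to1$, and let $\zeta=\liminf_{\gamma\to1}\log(1/\xi)/\log H$. For all $S\ge13$ and $A\ge2$,
\begin{align*}
\limsup_{\gamma\to1}I(S,A)&\le2SA+S/\zeta&&\text{if }\zeta>0,\\
\limsup_{\gamma\to1}I(S,A)&\ge c_0(2A-2)^{\lfloor S/13\rfloor}&&\text{if }\zeta=0 .
\end{align*}
For $h$-PI, $\zeta>0$ if and only if $h=\Omega(H\log H)$. For $\kappa$-PI, $\zeta>0$ if and only if $1-\kappa=O((1-\gamma)^{1+\varepsilon})$ for some $\varepsilon>0$.
\end{corollary}

\begin{proof}
If $\zeta>0$, then $\xi\to0$ and the bound follows from Theorem~\ref{thm:upper}. If $\zeta=0$, take $n=\lfloor S/13\rfloor$, $N=(2A-2)^n$ and a sequence $\gamma\to1$ along which $\log(1/\xi)=o(\log H)$. Along it, $\log L/\log(SN/\xi)\to\infty$. Indeed, the denominator is bounded where $\xi>1/2$, and $L\ge H/2$ where $\xi\le1/2$. Theorem~\ref{thm:lower}(a) therefore eventually gives $I(S,A)\ge c_0N$. The last two claims follow from $\log(1/\xi)\sim h/H$ for $h$-PI, and from $\xi/(1-\xi)=\gamma(1-\kappa)/(1-\gamma)$ for $\kappa$-PI.
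\end{proof}

\begin{remark}
A bound $O(SA)$ for $\zeta>0$ already follows from \eqref{eq:old}; the new part is the converse. It covers $h=\lceil H\log H/\log\log H\rceil$, and $\kappa$-PI with a surrogate horizon of $0.999H$. In particular, no iteration bound of the form $\mathrm{poly}(S,A)\cdot F(\xi)$ holds for $\kappa$-PI, whatever the function $F$, even with two actions.
\end{remark}

\section{Relation to Existing Works}

Eliminating an action that carries a large share of the loss is the method of \citet{ye2011}, as sharpened by \citet{hansen2013} and \citet{scherrer2016}. It gives \eqref{eq:old} \citep[Theorems~3 and~7]{efroni2018} and the bounds of the same form for adaptive lookahead \citep{rosenberg2023}. We know of no earlier improvement of \eqref{eq:old} for deep lookahead. Theorem~\ref{thm:upper} keeps the elimination step and adds a potential that all actions share. Volume potentials of this kind are familiar from the ellipsoid method and from the eluder dimension of linear classes \citep{russo2013}.

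Standard PI can take exponentially many iterations \citep{fearnley2010,hollanders2012}, even on deterministic MDPs with two actions \citep{zhong2026}. These results concern the 1-step greedy policy, with a contraction coefficient close to one, and they proceed by simulating binary counters. In Theorem~\ref{thm:lower} the coefficient may be arbitrarily small. Our mechanism instead follows the interpretation of PI as Newton's method \citep{puterman1979}: we keep a one-dimensional Newton iteration converging only linearly for exponentially many steps.

The closest constructions come from interior point methods. For $A=2$, the recursion \eqref{eq:E} in the first half of our circuit is, up to its coefficients, that of \citet{allamigeon2018}. It is also akin to the polyhedral approximations of \citet{bental2001}. \citet{kaul2026} observe that this recursion approximates a square root, and use it to show that MDPs can have exponential straight line complexity. They embed it in an MDP by returning unused probability to a single state, and we use the same device. Their result concerns the central path and does not address PI. A square root is also insufficient for our argument, since it satisfies \eqref{eq:curved} only with $\delta=O(Y^{-1/2})$. The recursion \eqref{eq:F}, which turns square-root growth into logarithmic growth, and the reduction through a delay state are the new ingredients of our lower bound.

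\section{Discussion and Future Work}

A lookahead as long as the horizon does not free PI from the horizon. What remains is a term $\log H/\log(1/\xi)$ that is paid per state rather than per action, and it is bounded only when $h$ is at least of order $H\log H$.

Some gaps remain. The bounds of Corollary~\ref{cor:tight} differ by the logarithmic factors $n$ and $\theta$, and we do not know whether the truth for two actions is $SR$ or $SR/\log R$. Our lower bound is designed for deep lookahead and does not recover the factor $1/(1-\xi)$ when $\xi$ is close to one. The exponentially long runs use a doubly exponential horizon, as \eqref{eq:old} shows they must when $\xi\le1/2$. They rule out iteration bounds that are polynomial in $S$ and $A$ alone, and are compatible with bounds polynomial in the encoding length. Finally, the volume argument relies on the convexity of the sets $U_k$, and it would be interesting to know whether an additive bound also holds for turn-based stochastic games.

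\appendix

\section{Proof of Proposition~\ref{prop:reduction}}\label{app:reduction}

Consider the MDP of Section~\ref{sec:mdp}. For a policy $\pi$, let $\alpha^\pi+\beta^\pi y$ be the output of the corresponding selection. Note that $1+\beta^\pi\le\tau$. The assumption gives $H\ge L\ge2$, and so $\gamma\ge1/2$.

\paragraph{Nearly tight selections are costly.}
For $y\in[2/Y,1]$, we claim that
\begin{equation}\label{eq:costly}
\alpha^\pi+\beta^\pi y\le G(y)+\frac{\delta y}2\quad\Longrightarrow\quad\frac{\alpha^\pi}{1+\beta^\pi}\ge\frac{\delta y}{10}.
\end{equation}
Indeed, the hypothesis gives $\beta^\pi\le G(y)/y+\delta/2\le3/2$. By \eqref{eq:curved}, we then have $\alpha^\pi\ge G(y/2)-\beta^\pi y/2\ge\delta y/4$.

\paragraph{The undiscounted problem.}
Call the origin and the gates \emph{fast} states. The index of the gate decreases along transitions between gates. Each visit to $\so$ is followed by absorption with probability $1/(1+W)$. Hence, from any fast state and under any policy, the expected time to reach $\{\sd,\bot\}$ is at most $D+(1+W)(D+1)\le\tau$.

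Let $V_x^\pi(s)$ be the expected undiscounted cost up to that time, with a terminal cost $x$ at $\sd$ and $0$ at $\bot$. Write $V=V^\pi_x$ and $\hat g_i=W_i(V(i)-V(\so))$. The one-step equations at gate $i$ and at the origin are
\[
\hat g_i=c+p\,(x-V(\so))+\sum_{j<i}p_j\hat g_j,\qquad V(\so)=\hat g_D .
\]
Thus $V(\so)=\alpha^\pi+\beta^\pi(x-V(\so))$, that is,
\begin{equation}\label{eq:V}
V_x^\pi(\so)=\frac{\alpha^\pi+\beta^\pi x}{1+\beta^\pi}.
\end{equation}
We have $J^\pi\ge\Delta^\pi+P^\pi J^\pi-\|J^\pi\|/H$. Summing this along a trajectory until it reaches $\{\sd,\bot\}$, and using $J^\pi\ge0$, gives
\begin{equation}\label{eq:Jlow}
J^\pi(\so)\ge\frac{\alpha^\pi}{1+\beta^\pi}-\frac{\tau\|J^\pi\|}H .
\end{equation}

\paragraph{The delay state.}
For $J=J^\pi$, the evaluation equation at $\sd$ gives $J(\sd)=\gamma J(\so)/(1-\xi+\gamma)$. Hence $J(\so)/3\le J(\sd)\le J(\so)$. Let $w$ be the lookahead function of Lemma~\ref{lem:w}.

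For $h$-PI, $w(\sd)\ge(\gamma(1-1/L))^hJ(\sd)\ge\xi e^{-2h/L}J(\sd)$. Moreover,
\[
\frac hL=\frac{h(1-\gamma)}{1-\xi}\le\frac{\log(1/\xi)}{1-\xi}\le1+\log(1/\xi),
\]
so $w(\sd)\ge\xi^3J(\sd)/8$. For $\kappa$-PI, the identity $w=\kappa Bw+(1-\kappa)J$ gives
\[
w(\sd)\ge\kappa\gamma(1-1/L)\,w(\sd)+(1-\kappa)J(\sd).
\]
Since $1/L=1-\kappa\gamma$, this implies $w(\sd)\ge\frac{1-\kappa}{2(1-\kappa\gamma)}J(\sd)\ge\xi J(\sd)/2$. In both cases,
\begin{equation}\label{eq:delay}
\frac{\xi^3}{24}J(\so)\le w(\sd)\le J(\so).
\end{equation}

\paragraph{One iteration.}
Let $\pi'$ follow $\pi$ in a run, and let $X=J^\pi(\so)$. We show that
\begin{equation}\label{eq:step}
\frac2{\rho Y}\le X\le1\ \text{ and }\ \|J^\pi\|\le\frac{2X}\rho
\quad\Longrightarrow\quad
J^{\pi'}(\so)\ge\rho X\ \text{ and }\ \|J^{\pi'}\|\le2X .
\end{equation}
Let $x=w(\sd)$ and $\eta=S\|J^\pi\|/L$. The assumption on $L$ gives $\tau^2\eta\le\rho X$. By Lemma~\ref{lem:w} and $(1-\gamma)\|w\|\le\eta$, for every policy $\sigma$,
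\[
\Delta^\sigma+P^\sigma w\ge Bw\ge w-\eta,\qquad \Delta^{\pi'}+P^{\pi'}w\le Bw+\eta\le w+\eta .
\]
We sum these along trajectories and use $w(\bot)=0$. For every fast state $s$ and every $\sigma$, we get
\begin{equation}\label{eq:sandwich}
V_x^{\pi'}(s)-\tau\eta\le w(s)\le V_x^\sigma(s)+\tau\eta .
\end{equation}
Taking for $\sigma$ a policy that never pays shows that $\|J^{\pi'}\|\le\|w\|\le x+\tau\eta\le2X$.

Since $G$ is continuous and $0\le G(y)\le y$, some $y\in[x/2,x]$ satisfies $y+G(y)=x$. By \eqref{eq:delay}, $y\le1$ and $\delta y\ge\delta\xi^3X/48\ge20\rho X$. In particular, $y\in[2/Y,1]$. By \eqref{eq:V}, every policy $\sigma$ satisfies
\[
\alpha^\sigma+\beta^\sigma y-G(y)=(1+\beta^\sigma)\big(V_x^\sigma(\so)-G(y)\big).
\]
A policy that is tight at $y$ therefore has $V_x^\sigma(\so)=G(y)$. Using it in \eqref{eq:sandwich} gives $V_x^{\pi'}(\so)\le G(y)+2\tau\eta$, and so
\[
\alpha^{\pi'}+\beta^{\pi'}y-G(y)\le2\tau^2\eta\le2\rho X\le\delta y/2 .
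\]
Now \eqref{eq:costly} and \eqref{eq:Jlow} give $J^{\pi'}(\so)\ge\delta y/10-\tau\eta\ge\rho X$. This proves \eqref{eq:step}.

\paragraph{The run.}
Let $\pi_0$ be tight at $y=1$, and let $X=J^{\pi_0}(\so)$. Since $J^{\pi_0}(\sd)\le X$, we have $X\le V_X^{\pi_0}(\so)$. By \eqref{eq:V}, this gives $X\le\alpha^{\pi_0}\le G(1)\le1$.

Let $\alpha_i$ be the constant term of gate $i$ under this selection. By induction on $i$, the expected undiscounted cost from gate $i$ until $\{\so,\sd\}$ is $\alpha_i/W_i$. Comparing with a selection that has no constant terms shows that $\alpha_i\le g_i(1)\le W_i$. Hence $\|J^{\pi_0}\|\le1+X\le2$. By \eqref{eq:costly} and \eqref{eq:Jlow},
\[
X\ge\delta/10-2\tau/H\ge\delta/10-\rho\ge\rho,
\]
and in particular $\|J^{\pi_0}\|\le2X/\rho$.

Losses do not increase along a run. Induction with \eqref{eq:step} therefore shows that $\rho^{k+1}\le J^{\pi_k}(\so)\le1$ and $\|J^{\pi_k}\|\le2J^{\pi_k}(\so)/\rho$, for $k=0$ and for all $k$ with $\rho^{k+1}\ge2/Y$. Let $u=\log(Y/2)/\log(1/\rho)$. The number of suboptimal policies is at least
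\[
\max\{1,\lfloor u\rfloor\}\ge\frac{u+1}3\ge\frac{\log Y}{3\log(1/\rho)},
\]
as claimed. \qed

\section{Proof of Lemma~\ref{lem:circuit}}\label{app:circuit}

We start with part (a). We first build a nondecreasing function $f\ge0$ of $z\ge0$ with
\begin{equation}\label{eq:f}
f(K)\le1,\qquad zf'(z)\ge\frac1{2N^2K^{1/N}}\quad\text{on }[1,K],
\end{equation}
using gates whose forms are nonnegative linear combinations of $1$, $z$ and earlier gates. All such functions are nondecreasing and piecewise linear. Statements about derivatives are meant away from the finitely many breakpoints.

Let $b=2A-2$ and $q=K^{1/(2N)}$. For $0\le\ell\le n$, let $q_\ell=q^{b^\ell}$, so that $q_n=\sqrt K$. Define
\[
\Lambda_{\ell,i}(z)=q_\ell^{\,i}+q_\ell^{-i}z\quad(0\le i\le b^{n-\ell}),\qquad
E_\ell^r=\min\{\Lambda_{\ell,i}:\ i\equiv r\bmod2\}.
\]
The superscripts of $E$, and of $F$ below, are read modulo $2$.

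\paragraph{From coarse to fine.}
The functions $E_n^0=1+z$ and $E_n^1=\sqrt K+z/\sqrt K$ are gates with a single form. Fix $\ell<n$, and for $0\le t\le b$ let
\[
\mu_t=\frac{q_\ell^{\,t}-q_\ell^{-t}}{q_\ell^{\,b}-q_\ell^{-b}}.
\]
By convexity of $\sinh$ on $[0,\infty)$, we have $0\le\mu_t\le t/b$. Direct calculation gives $\mu_{b-t}+\mu_tq_\ell^{\pm b}=q_\ell^{\pm t}$, and hence
\begin{equation}\label{eq:interp}
\mu_{b-t}\Lambda_{\ell+1,i}+\mu_t\Lambda_{\ell+1,i\pm1}=\Lambda_{\ell,\,bi\pm t}.
\end{equation}
We claim that
\begin{equation}\label{eq:E}
E_\ell^r=\min\big\{\mu_{b-t}E_{\ell+1}^0+\mu_tE_{\ell+1}^1:\ 0\le t\le b,\ t\equiv r\bmod 2\big\}.
\end{equation}
Every index of parity $r$ at level $\ell$ can be written as $bi\pm t$, where $i$ is even, $i$ and $i\pm1$ are indices at level $\ell+1$, $0\le t\le b$ and $t\equiv r$. So \eqref{eq:interp} shows that the left side is at least the right side. Conversely, fix $z$. The sequence $i\mapsto\Lambda_{\ell+1,i}(z)$ is convex, so its minima over even and odd indices are attained at adjacent indices. By \eqref{eq:interp}, each term on the right then equals some $\Lambda_{\ell,j}(z)$ with $j\equiv r$. This proves \eqref{eq:E}, which is a gate with at most $b/2+1=A$ forms.

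For $1\le i\le b^{n-\ell}$, define the interval $\mathcal I_{\ell,i}=[q_\ell^{2i-2},q_\ell^{2i}]$. We have $\Lambda_{\ell,i}\le\Lambda_{\ell,i-2}$ when $z\ge q_\ell^{2i-2}$, and $\Lambda_{\ell,i}\le\Lambda_{\ell,i+2}$ when $z\le q_\ell^{2i+2}$. By convexity in the index,
\begin{equation}\label{eq:Eblock}
E_\ell^i=\Lambda_{\ell,i}\in[q_\ell^{\,i},2q_\ell^{\,i}]\quad\text{on }\mathcal I_{\ell,i}.
\end{equation}

\paragraph{From fine to coarse.}
Let $C_\ell=2(2b)^\ell$. Define $F_0^r=E_0^r$ and
\begin{equation}\label{eq:F}
F_{\ell+1}^r=\sum_{t=0}^{b-1}\min\big\{q_\ell^{\,t}F_\ell^t,\ C_\ell E_{\ell+1}^r\big\}.
\end{equation}
Among the $b/2$ terms in which $t$ has a given parity, the first argument is the smaller one for an initial segment of the values of $t$. The sum of these terms is therefore a gate with $b/2+1=A$ forms, one for each initial segment. So $F_{\ell+1}^r$ is a sum of two gates.

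We prove by induction on $\ell$ that
\begin{equation}\label{eq:inv}
F_\ell^i(z)\le C_\ell\,q_\ell^{\,i}\qquad\text{and}\qquad z\,(F_\ell^i)'(z)\ge q_\ell^{\,i}/q^2\qquad\text{on }\mathcal I_{\ell,i}.
\end{equation}
For $\ell=0$, this follows from \eqref{eq:Eblock} and $zq^{-i}\ge q^{i-2}$. Assume it at level $\ell$. On $\mathcal I_{\ell+1,i}$, each of the $b$ terms of $F_{\ell+1}^i$ is at most $2C_\ell q_{\ell+1}^{\,i}$ by \eqref{eq:Eblock}, which gives the first inequality. For the second, note that $\mathcal I_{\ell+1,i}$ is the union of the intervals $\mathcal I_{\ell,bi-t}$ for $0\le t<b$, and that $bi-t\equiv t\bmod2$. On $\mathcal I_{\ell,bi-t}$,
\[
q_\ell^{\,t}F_\ell^t\le C_\ell\,q_\ell^{\,bi}=C_\ell\,q_{\ell+1}^{\,i}\le C_\ell E_{\ell+1}^i .
\]
So term $t$ of \eqref{eq:F} equals $q_\ell^{\,t}F_\ell^t$ throughout this interval, and $z$ times its derivative is at least $q_{\ell+1}^{\,i}/q^2$. The other terms are nondecreasing. This completes the induction.

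We have $\mathcal I_{n,1}=[1,K]$, $C_n\le2N^2$ and $q^2=K^{1/N}$. Hence $f=F_n^1/(C_n\sqrt K)$ satisfies \eqref{eq:f}. We have used $2(n+1)+4n=6n+2$ gates.

\paragraph{The circuit.}
For each $0\le j<M$, take a copy of these gates and replace the inputs $(1,z)$ by $(y,Z_j)$, where $Z_j=\min\{K^{-j},Ky\}$ is one more gate. The forms are linear, so the copy computes $yf(Z_j/y)$. A final gate with one form computes
\[
G(y)=\frac yM\sum_{j=0}^{M-1}f\big(\min\{K^{-j}/y,\ K\}\big).
\]
There are $(6n+3)M+1$ gates. Each has positive weight and a form without constant term.

By \eqref{eq:f}, $G(y)\le y$. Every term of the sum is nonincreasing in $y$. On $[K^{-j-1},K^{-j}]$, term $j$ decreases at rate at least $1/(2N^2K^{1/N})$ in $\log y$. These intervals cover $[K^{-M},1]$. Integrating from $y/2$ to $y$ and using $(\log2)/2\ge1/3$ gives \eqref{eq:curved} with the stated $\delta$ and $Y=K^M$.

It remains to bound the slopes under an arbitrary selection. The slope of $Z_j$ is at most $K$, so those of $E_n^0$ and $E_n^1$ are at most $2K$. Since $\mu_{b-t}+\mu_t\le1$, the same holds for every $E_\ell^r$. The slope of $F_\ell^r$ is at most $C_\ell Kq_\ell$. This is clear for $\ell=0$, and \eqref{eq:F} bounds the slope at the next level by
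\[
b\max\{q_\ell^{\,b-1}\cdot C_\ell Kq_\ell,\ 2C_\ell K\}\le C_{\ell+1}Kq_{\ell+1}.
\]
As $q_n=\sqrt K$, the slope of $G$ is at most $K$. This proves (a).

\paragraph{Part (b).}
Let $G(y)=\frac1m\sum_{j=1}^m\min\{y,K^{-j}\}$. A sum of $A-1$ of these minima is a gate with $A$ forms, one of which is $(A-1)y$. So $M+1$ gates suffice, the weight is $1$, and $G(y)\le y$. Every term of $G(y)/y$ is nonincreasing in $y$. For $y\in[2K^{-m},1]$, choose $j\in\{1,\dots,m\}$ with $K^{-j}\le y/2\le K^{1-j}$. When $y$ is halved, term $j$ of $G(y)/y$ grows by $K^{-j}/(my)\ge1/(2mK)$. \qed

\end{document}
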